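# Ranking and Selection with Approximately Linear Covariate Effects: The Price of a Fixed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking and selection with covariates when the mean performance of each of $k$ alternatives is linear in $d$ covariates only up to a uniform error $\varepsilon$. The goal is to select an alternative within $\delta$ of the best with a prescribed average probability. Suppose that the covariates are uniform on a cube, $\delta>4\varepsilon$, and $\log k\ll d\le k^{o(1)}$. We prove that among procedures that fix their design points in advance, the minimal sample size is
$$k^{1+\nu+o(1)},\qquad \nu=\frac{4\varepsilon^2}{3(\delta-2\varepsilon)^2}.$$
A design on the corners of the cube attains this exponent. Latin hypercube sampling at least triples $\nu$, and least squares fails under every design. We then show that the polynomial penalty comes from fixing the design. For every compactly supported log-concave population and $\delta>8\varepsilon$, we construct a sequential procedure whose sample size is of order $kd$, up to logarithmic factors.

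## 1. Introduction

Ranking and selection with covariates (R&S-C), as formulated by Shen, Hong and Zhang (2021), uses offline simulation to learn which alternative is best for each individual. Their procedures, TS and TS$^+$, simulate at a fixed set of design points and fit linear models by ordinary least squares (OLS). If the models are exact, the procedures guarantee the average probability of correct selection with a sample size that is almost linear in the number of alternatives.

Simulation models are seldom exactly linear. Shen et al. caution that their sample size bound depends on linearity, and they examine robustness numerically. They prove that corner points are optimal among symmetric designs for exact models, but recommend evenly spread points when nonlinearity is a concern. They also leave open whether sequential procedures have an advantage in R&S-C.

This paper determines how much of their guarantee survives a small, uniformly bounded departure from linearity. With many alternatives, even a small departure matters. An alternative may be best for only a $1/k$ fraction of the population, so a fit that is accurate for almost everyone may be wrong exactly where it is used.

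### 1.1. Main Contributions

First, we find the exact growth exponent of the sample size of fixed-design procedures for the uniform population on a cube, which is the benchmark population of Shen et al. The lower bound allows any estimator, any selection rule, randomized designs, and sequentially chosen numbers of replications. It holds even without simulation noise.

Second, we identify a design that attains this exponent. It uses only corner points, whereas the excess exponent of uniformly spread points is at least three times as large. The estimator must also change, because OLS is invalid wherever the design points are placed.

Third, we construct a procedure that moves its design points and is nearly linear in both $k$ and $d$ for all log-concave populations with compact support. Sequential design therefore saves a polynomial factor in $k$ for every fixed ratio $\delta/\varepsilon>8$.

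### 1.2. Related Literature

Without covariates, a sample size linear in $k$ is attainable (Even-Dar et al. 2006, Li et al. 2025). Later work on R&S-C treats budget allocation (Du et al. 2024), selection without a parametric model (Keslin et al. 2025), and stopping rules (Ding et al. 2026). For exactly linear bandits, Brunskill et al. (2026) study the value of choosing contexts, and Maiti et al. (2026) study the value of adaptivity.

The closest results concern uniformly misspecified models. Lattimore et al. (2020), building on Du et al. (2020), show that about $d$ design points give an error of order $\varepsilon\sqrt d$, and that an error of order $\varepsilon$ may need exponentially many. Amortila et al. (2024) obtain, for finite model classes, an error of order $\varepsilon$ outside a set whose probability is inversely proportional to the sample size. Applied to each alternative, the first method requires $\delta\gtrsim\varepsilon\sqrt d$, and the second uses order $k^2$ samples in total. We keep $\delta/\varepsilon$ constant and reduce $k^2$ to $k^{1+\nu}$ for fixed designs and to nearly $k$ for sequential ones. Classical robust design (Box and Draper 1959, Pesotchinsky 1982) controls the mean squared error of least squares, which is a different objective.

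Our sequential procedure borrows several devices. These are maximum-volume spanners (Awerbuch and Kleinberg 2008), cutting planes as a way to bound mistakes (Maass and Turán 1994), and random budgets of the kind used in precision sampling (Andoni et al. 2011). Lemma 5 is a sampling bound in the spirit of Clarkson and Shor (1989).

We formulate the problem in §2, treat fixed designs in §3 and sequential designs in §4, and conclude in §5. The proofs are in the e-companion.

## 2. Problem Formulation

The covariate vector $X$ has a known distribution $P$ with compact support $\Theta\subset\mathbb R^d$. We do not count the intercept in $d$. Alternative $i\in\{1,\dots,k\}$ has a measurable mean function $\mu_i$ and can be simulated at any $x\in\Theta$.

**Assumption 1.** For each $i$ there is an unknown affine function $f_i$ with $\sup_{x\in\Theta}|\mu_i(x)-f_i(x)|\le\varepsilon$. Simulation errors are independent and normal, with mean zero and variances at most $\sigma^2$. The constants $\varepsilon>0$ and $\sigma$ are known.

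As in Shen et al., the coefficients of $f_i$ are unrestricted. A procedure returns a policy $\hat\imath:\Theta\to\{1,\dots,k\}$. Its average probability of correct selection is
$$\mathrm{PCS_E}=\Pr\Big\{\max_i\mu_i(X)-\mu_{\hat\imath(X)}(X)<\delta\Big\},$$
where $X$ is independent of the experiment. The procedure is *valid* if $\mathrm{PCS_E}\ge1-\alpha$ for every configuration satisfying Assumption 1. Its *sample size* is the supremum, over these configurations, of the expected number of samples.

A *fixed-design procedure* chooses a finite set of design points for each alternative, possibly at random, before seeing any output. It simulates each of these points at least once and simulates no others. The numbers of replications may depend on the data in any way. Procedures TS and TS$^+$ are of this kind.

A *query* averages replications of one alternative at one point. With $1+\lceil2\sigma^2\eta^{-2}\log(2/p)\rceil$ replications, its answer is within $\eta$ of the mean with probability at least $1-p$. Both of our upper bounds use the following standard result.

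**Lemma 1 (Blumer et al. 1989).** *There is an absolute constant $C$ with the following property. Let $Q$ be a distribution on $\mathbb R^d$, $n\ge2$, and $p\in(0,1)$. With probability at least $1-p$, an independent sample from $Q$ of size*
$$m(n,p)=\lceil Cn(d\log n+\log(1/p))\rceil$$
*meets every open or closed half-space of $Q$-measure at least $1/n$.*

## 3. Fixed Designs

In this section $P$ is uniform on $\Theta=[-1,1]^d$. The parameters $\alpha\in(0,1)$, $\varepsilon$, $\delta$ and $\sigma$ are fixed as $k$ grows.

### 3.1. Failure of Least Squares

Adding design points or replications does not make OLS robust.

**Proposition 1.** *Let $k\ge11$ and $D=\min\{d,\lfloor\log_5((k-1)/2)\rfloor\}$. Take any nonsingular design common to all alternatives, and suppose that the means at its points are observed exactly. For some configuration satisfying Assumption 1, selecting the largest OLS fit gives*
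$$\mathrm{PCS_E}\le 23(1+\delta/\varepsilon)/\sqrt D.$$

The proof is in §EC.1. From now on we allow arbitrary selection rules.

### 3.2. The Optimal Exponent

**Theorem 1.** *Let $\delta>4\varepsilon$ and $\nu=4\varepsilon^2/[3(\delta-2\varepsilon)^2]$.*

*(i) Let $c>\nu$. For all large $k$ and every $d$, there is a valid fixed-design procedure that uses the same $O(dk^c)$ corners of $\Theta$ for all alternatives and has sample size $O(dk^{1+c}\log(kd))$.*

*(ii) Let $d/\log k\to\infty$, $v\in(0,1]$, and $c<\nu/v$. Consider fixed-design procedures with sample size at most $k^{1+c}$ whose design points, with probability tending to one, all satisfy $\|x\|^2\le vd$. Their worst-case $\mathrm{PCS_E}$ tends to zero as $k\to\infty$.*

*In particular, if $d/\log k\to\infty$ and $d=k^{o(1)}$, the minimal sample size of a valid fixed-design procedure is $k^{1+\nu+o(1)}$.*

The last statement follows by taking $v=1$, which places no restriction on the design.

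Part (ii) is proved in §EC.2. It divides the alternatives into small groups, each of which is best for its own small subpopulation. The members of a group have identical means inside a slab, and their subpopulation lies outside it. A design fixed in advance is unlikely to have a point outside a randomly oriented slab.

**Remark 1.** Each point of a random Latin hypercube sample, or of an independent sample from $P$, is uniform on the cube. For any $\eta>0$, it has $\|x\|^2\le(1/3+\eta)d$ except with probability $e^{-2\eta^2d}$. By part (ii), such designs need at least $k^{1+3\nu-o(1)}$ samples. This is a worst-case statement in high dimension, so it does not conflict with the experiments of Shen et al., who compare designs under OLS with one or two covariates.

### 3.3. Corner Designs and the Selection Policy

Part (i) rests on two lemmas. The first says that a modest number of corners controls the extreme quantiles of every affine function over the population.

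**Lemma 2.** *Fix $a\in(0,1)$ and $c>a^2/3$, and let $\gamma=\alpha^2/(16k)$. For all large $k$ and every $d$, there is a set $\mathcal D$ of $O(dk^c)$ corners such that every affine $g$ satisfies*
$$P\Big(g>a^{-1}\max_{x\in\mathcal D}|g(x)|\Big)\le\gamma.$$

Selecting the largest fitted value would pay for estimation error twice, once for the best alternative and once for the selected one. The second lemma pays only once, which is needed to match the lower bound.

**Lemma 3.** *Let $V_1,\dots,V_k$ be finite sets of affine functions. Suppose that $P(f-f'>\tau)\le\gamma$ whenever $f$ and $f'$ belong to the same set. There is a random policy $\hat\imath$ such that, for every $(f_1,\dots,f_k)\in V_1\times\dots\times V_k$,*
$$\Pr\Big\{\max_i f_i(X)-f_{\hat\imath(X)}(X)>\tau\Big\}\le2\sqrt{k\gamma}.$$

Both lemmas and part (i) are proved in §EC.3.

## 4. A Sequential Procedure

We now let the design points depend on the data, and we allow more general populations.

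**Assumption 2.** The support $\Theta$ is a convex body and $P$ has a log-concave density.

This includes uniform and truncated normal populations, with arbitrary correlations.

### 4.1. The Procedure and Its Validity

The procedure maintains a convex function $F$ that records the performance already certified for each individual. Each alternative is tested where its fit is highest relative to $F$. Most alternatives receive a small budget, and a random few receive a large one.

For a continuous concave function $h$ and an integer $J$, define the *level sets* of $h$ by
$$A_j=\{x\in\Theta:h(x)\ge z_j\},\qquad z_j=\max\{z:P(h\ge z)\ge2^{-j}\},\qquad j=0,\dots,J.$$

**Procedure SD (Sequential Design).**

**Setup.** Let $\eta=(\delta-8\varepsilon)/15$, $\kappa=\varepsilon+2\eta$, $\beta=\alpha/15$, and
$$J=\Big\lceil\log_2\frac{16k}{\beta^2}\Big\rceil,\quad T=\Big\lceil\frac J\beta\Big\rceil,\quad K=\Big\lceil3(d+1)\log\frac{(d+1)\kappa}{\eta}\Big\rceil,\quad p=\frac{\beta}{k(K+2)(T+1)}.$$
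Use enough replications per query that, with probability at least $1-\beta$, all answers are within $\eta$ of their means.

Let $V_i$ be the set of affine functions that are within $\kappa$ of every answer obtained so far for alternative $i$. The *fit* $\hat f_i$ is the centroid of $V_i$. Queries are made in batches, and fits are recomputed between batches. A batch *refutes* $\hat f_i$ if one of its answers for $i$ differs from $\hat f_i$ by more than $\kappa$. Stop with an arbitrary policy if some $V_i$ has zero volume, or if more than $K$ batches refute the fits of one alternative.

**Certification (subroutine).** Let $G=\max_i\hat f_i$. Draw $\lceil(T+1)\beta^{-1}\log(1/p)\rceil$ points from $P$. At each point, query the alternative that attains $G$, breaking ties by the smallest index. Repeat with updated fits until a batch refutes no fit. Return the function $G$ used in that batch.

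**Initialization.** Query every alternative at the vertices of a simplex of maximal volume in $\Theta$. Run Certification, and call its output $F_0=G_0$.

**Sampling.** For $r=1,\dots,T$, do the following. For each alternative $i$, draw an independent $U_i$ uniform on $(0,1)$, set $n=65J\beta^{-2}\min\{2/U_i,k\}$, and take two steps.

- (a) Form the level sets $A_0,\dots,A_J$ of $\hat f_i-F_{r-1}$. In one batch, query $i$ at $\lceil n\log(1/p)\rceil$ points drawn from each $P(\cdot\mid A_j)$. Repeat with the updated fit and its level sets until a batch does not refute the fit.
- (b) Keep the level sets used in that last batch. Query $i$ at $m(2n,p)$ further points drawn from each $P(\cdot\mid A_j)$.

After treating all alternatives, run Certification to obtain $G_r$, and set $F_r=\max\{F_{r-1},G_r\}$.

**Selection.** At $x$, take the first $r$ with $G_r(x)=F_T(x)$, and return the alternative that attains $G_r(x)$.

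**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\delta>8\varepsilon$. Procedure SD is valid, and its sample size is at most*
$$C\Big(1+\frac{\sigma^2}{\delta^2}\Big)\frac{kd}{\alpha^3}\log^7\frac{2kd}{\alpha},$$
*where $C$ depends only on $\varepsilon/\delta$.*

Order $k$ samples are necessary even without covariates, because an unsampled alternative may be the best. Thus, on the cube with $\delta>8\varepsilon$ and $\log k\ll d\le k^{o(1)}$, the optimal exponent of $k$ is exactly $1$ for sequential designs and exactly $1+\nu$ for fixed designs.

### 4.2. The Role of Log-Concavity

Suppose that an alternative beats $F$ by a large margin somewhere. The next lemma bounds the budget needed to find most of the region where it beats $F$ by a smaller margin. Up to a logarithm, this budget is the ratio of the probabilities of the two regions.

**Lemma 4.** *Suppose that Assumption 2 holds. Let $F$ be continuous and convex, let $f,g,g'$ be affine, and let $b>0$. Write $\varphi(z)=P(f-F\ge z)$, and let $A_0,\dots,A_J$ be the level sets of $g-F$. Suppose that $\varphi(3b)\ge16\cdot2^{-J}$, that $n\ge65J\varphi(b)/\varphi(3b)$, and that for $j=0,\dots,J$,*
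$$P(|f-g|\ge b\mid A_j)\le1/n,\qquad P(|f-g'|\ge b\mid A_j)\le1/n.$$
*Then $P(f-F\ge b,\ f-g'\ge b)\le\varphi(b)/8$.*

If the ratio is small, the alternative is cheap to learn. If it is large for many alternatives, their regions overlap heavily, and it is enough to learn a random few. The following lemma controls the overlap, uniformly in the threshold $y$.

**Lemma 5.** *Let $B_i$ be finitely many independent Bernoulli variables with means $q_i$, and let $v_i$ be real numbers. Then*
$$\mathbb E\sup_{y\in\mathbb R}\sum_i(q_i-2B_i)\mathbf 1\{v_i\ge y\}\le2.$$

The lemmas are proved in §EC.4, and Theorem 2 in §EC.5.

Some condition on the population is necessary. In §EC.6 we adapt the nearly orthogonal construction of Du et al. (2020) to show the following.

**Proposition 2.** *Let $\delta>\varepsilon$, $\alpha\le1/2$, and $d\ge4(\delta/\varepsilon)^2\log k$. There is a population supported on $k$ corners of the cube for which every valid procedure, sequential or not, has sample size at least $k^2/32-k$.*

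## 5. Conclusions

Under approximate linearity, no fixed-design procedure retains a sample size that is almost linear in $k$. On the cube the best possible exponent is $1+\nu$, and corner points attain it. A sequential design restores the exponent $1$ for log-concave populations.

Our bounds count simulation samples and not computation. The policy of Lemma 3 solves a large matrix game, and the logarithmic factors and the dependence on $\alpha$ in Theorem 2 have not been optimized. We have not determined the fixed-design exponent for $\delta\le4\varepsilon$ or the sequential exponent for $\delta\le8\varepsilon$.

# E-Companion: Technical Proofs

## EC.1. Proof of Proposition 1

Let $x_1,\dots,x_m$ be the distinct design points. The OLS fit to values $y\in\mathbb R^m$ has the form
$$L_y(x)=\sum_j(c_j+\langle a_j,x\rangle)y_j.$$
It reproduces affine functions, so $\sum_ja_jx_j^\top$ is the identity. Let a prime denote the first $D$ coordinates of a vector. Taking the trace of the leading block gives $D=\sum_j\langle a_j',x_j'\rangle$, and hence
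$$S:=\sum_j\|a_j'\|\ge\sqrt D.$$

The norm $N(u)=\sum_j|\langle a_j',u\rangle|$ on $\mathbb R^D$ has dual unit ball $\{\sum_jy_ja_j':y\in[-1,1]^m\}$. This ball has a $1/2$-net of size at most $5^D$ in the dual norm. Hence there is a set $\mathcal Y\subset[-1,1]^m$ with $|\mathcal Y|\le5^D$ such that
$$\max_{y\in\mathcal Y}\sum_jy_j\langle a_j',u\rangle\ge N(u)/2\quad\text{for all }u.$$

Set $\mu_1\equiv\delta+\varepsilon$. For each $y\in\mathcal Y\cup(-\mathcal Y)$, let one alternative have mean $\varepsilon y_j$ at $x_j$ and mean in $[-\varepsilon,\varepsilon]$ elsewhere. Let the remaining means be zero. Only alternative 1 is a correct selection. It is selected at $x$ only if $|L_y(x)|\le M:=1+\delta/\varepsilon$ for all $y\in\mathcal Y$.

Condition on the last $d-D$ coordinates of $X$. If no value of $X'$ satisfies these inequalities, selection always fails. Otherwise, fix one value $u$ that does. Any other such value has $N(X'-u)\le4M$. In that case the indices with
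$$|\langle a_j',X'-u\rangle|\le8M\|a_j'\|/\sqrt D$$
carry at least half of the total weight $S$.

By Ball (1986), the projection of $X'$ on a unit vector has density at most $1/\sqrt2$. The displayed event therefore has probability at most $8\sqrt2M/\sqrt D$ whenever $a_j'\ne0$. Markov's inequality gives $\mathrm{PCS_E}\le16\sqrt2M/\sqrt D$. ∎

## EC.2. Proof of Theorem 1(ii)

Rescale so that $\varepsilon=1$. Put $s=(\delta-2)/2>1$, so that $\nu=1/(3s^2)$. Choose $\eta\in(0,1)$ with $c+2\eta<(1-\eta)\nu/v$.

*The configuration.* Let $\psi$ be the continuous odd function that is zero on $[0,1]$, affine on $[1,s]$, and equal to $z+1$ for $z\ge s$. Then $|\psi(z)-z|\le1$ for all $z$.

Let $w=\lceil\log k\rceil$, and partition the alternatives into $\lfloor k/w\rfloor$ groups of size at least $w$. For each group $\ell$, independently draw a uniform member $i_\ell$ and a vector
$$\theta_\ell\sim\mathcal N(0,\rho^2I/d),\qquad \rho^2=\frac{3s^2}{2(1-\eta)\log k}.$$
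For $i$ in group $\ell$, set
$$\mu_i(x)=M\langle\theta_\ell,x\rangle\pm\psi(\langle\theta_\ell,x\rangle),$$
with the plus sign exactly when $i=i_\ell$. Assumption 1 holds with $f_i(x)=(M\pm1)\langle\theta_\ell,x\rangle$. Give the errors any common variance, possibly zero.

Let $Z_\ell=\langle\theta_\ell,X\rangle$, and let $\ell^*$ be its almost surely unique maximizer. Choose $M=M(k,d)$ so large that, with probability at least $1-1/k$, every alternative outside group $\ell^*$ is worse than $i_{\ell^*}$ at $X$ by at least $\delta$.

Given $X$, the $Z_\ell$ are $k^{1-o(1)}$ independent centered normals with variance $\rho^2\|X\|^2/d$. Since $\|X\|^2/d\to1/3$, their maximum tends in probability to $s/\sqrt{1-\eta}>s$. When $Z_{\ell^*}\ge s$, the other members of group $\ell^*$ are worse than $i_{\ell^*}$ by at least $2(s+1)=\delta$. Thus, with probability $1-o(1)$, the only correct selection is $i_{\ell^*}$.

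*The design misses the relevant group.* Call group $\ell$ *exposed* if a design point $x$ of one of its members has $|\langle\theta_\ell,x\rangle|>1$. The design is independent of the $\theta_\ell$. A given point with $\|x\|^2\le vd$ therefore exposes its group with probability at most
$$2\exp\{-1/(2v\rho^2)\}=2k^{-(1-\eta)\nu/v}.$$

Since $d/\log k\to\infty$, with probability $1-o(1)$ all groups have $\|\theta_\ell\|^2\le(1+\eta)\rho^2$. Each coordinate of $X$ satisfies $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2/6}$. Given the design and such a $\theta_\ell$, we thus have
$$\Pr\{Z_\ell\ge s\}\le\exp\Big\{-\frac{3s^2}{2(1+\eta)\rho^2}\Big\}\le k^{-1+2\eta}.$$
The expected total number of design points is at most $k^{1+c}$. A union bound over groups and their design points gives
$$\Pr\{\ell^*\text{ is exposed}\}\le o(1)+2k^{c+2\eta-(1-\eta)\nu/v}=o(1).$$

Finally, condition on $X$, the design, all the $\theta_\ell$, and all the $i_\ell$ with $\ell\ne\ell^*$. If $\ell^*$ is not exposed, the law of the data does not depend on $i_{\ell^*}$. The procedure then selects $i_{\ell^*}$ with probability at most $1/w$. Hence $\mathrm{PCS_E}=o(1)$ on average over the random configuration, and therefore for at least one configuration. ∎

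## EC.3. Proofs of Lemmas 2 and 3 and Theorem 1(i)

**Proof of Lemma 2.** For $|y|\le1$, let
$$I(y)=\sup_u\{uy-\log\cosh u\}=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)}.$$
This is the relative entropy of a random sign with mean $y$ with respect to a fair sign. The series shows that $I(ay)\le a^2I(y)$ and $I(y)\ge y^2/2$. Comparing Taylor coefficients also gives
$$\frac{\sinh3u}{3u}\le\frac{\cosh3u+3\cosh u}{4}=\cosh^3u.\tag{1}$$

Suppose that $g$ is affine, $z\ge0$, and $P(g>z)>\gamma$. Let $\bar x=\mathbb E[X\mid g(X)>z]$, so that $g(\bar x)>z$. For every $u\in\mathbb R^d$, Jensen's inequality and (1) give
$$e^{3\langle u,\bar x\rangle}\le\gamma^{-1}\mathbb Ee^{3\langle u,X\rangle}\le\gamma^{-1}\prod_j\cosh^3u_j.$$
Optimizing over $u$ yields
$$\sum_jI(\bar x_j)\le\tfrac13\log(1/\gamma).\tag{2}$$

We have
$$\max\{|g(a\bar x)|,|g(-a\bar x)|\}=|g(0)|+a|g(\bar x)-g(0)|>az.$$
So we can choose $y\in\{\pm a\bar x\}$ and $\tilde g\in\{\pm g\}$ with $\tilde g(y)>az$. Let $Q_y$ be the product distribution on the corners with mean $y$. Draw $\xi\sim Q_y$, and put $W=\tilde g(\xi)-\tilde g(y)$.

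Each coordinate satisfies $\mathbb E(\xi_j-y_j)^4\le4(1-y_j^2)^2/(1-a^2)$. Hence $\mathbb EW^4\le4(\mathbb EW^2)^2/(1-a^2)$. Since $\mathbb EW=0$, the Cauchy–Schwarz and Hölder inequalities give
$$Q_y(W\ge0)\ge\frac{(\mathbb E|W|)^2}{4\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\mathbb EW^4}\ge\frac{1-a^2}{16}.$$
The final bound is trivial if $W\equiv0$.

Under $Q_y$, the variable $\log(dQ_y/dQ_0)$ has mean $\sum_jI(y_j)$, which is at most $(a^2/3)\log(1/\gamma)$ by (2). Its variance is
$$\sum_j(1-y_j^2)\operatorname{artanh}^2y_j\le\|y\|^2/(1-a^2)=O(\log k).$$
Chebyshev's inequality and a change of measure now give
$$Q_0(\tilde g>az)\ge\frac{1-a^2}{32}\exp\Big\{-\frac{a^2}{3}\log\frac1\gamma-O(\sqrt{\log k})\Big\},$$
uniformly in $g$, $z$ and $d$.

Fix $c'\in(a^2/3,c)$. For large $k$, the last bound exceeds $k^{-c'}$. By Lemma 1, some set $\mathcal D$ of $O(dk^c)$ corners meets every half-space of $Q_0$-measure at least $k^{-c'}$. Thus $P(g>z)>\gamma$ implies $\max_{\mathcal D}|g|>az$. Taking $z=a^{-1}\max_{\mathcal D}|g|$ proves the lemma. ∎

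**Proof of Lemma 3.** Put $\lambda=\sqrt{k\gamma}$, and assume $\lambda<1$, since otherwise there is nothing to prove. Partition $\Theta$ into finitely many cells such that, for each tuple in $\prod_iV_i$, the set of alternatives within $\tau$ of the best is constant on each cell. Against any prior on tuples, some optimal policy is constant on cells. By the minimax theorem for finite games, it suffices to attain the bound for each prior $\Pi$.

Choose a quantile $q_i(x)$ with
$$\Pi\{f_i(x)<q_i(x)\}\le\lambda\le\Pi\{f_i(x)\le q_i(x)\},$$
and let $\hat\imath(x)$ maximize $q_i(x)$. If the selection is more than $\tau$ below the best, then either $f_{\hat\imath(X)}(X)<q_{\hat\imath(X)}(X)$, or $f_i(X)>q_i(X)+\tau$ for some $i$. The first event has probability at most $\lambda$. For the second, let $f_i'$ be an independent copy of $f_i$. Then
$$\lambda\Pr\{f_i(X)>q_i(X)+\tau\}\le\Pr\{f_i(X)-f_i'(X)>\tau\}\le\gamma.$$
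The total probability is at most $\lambda+k\gamma/\lambda=2\sqrt{k\gamma}$. ∎

**Proof of Theorem 1(i).** Since $\delta>4\varepsilon$ and $c>\nu$, we can choose $a$ with $2\varepsilon/(\delta-2\varepsilon)<a<1$ and $a^2/3<c$. Choose $\eta>0$ so that $\tau=2(\varepsilon+\eta)/a$ satisfies $\tau+2\varepsilon+2\eta<\delta$.

Query every alternative on the set $\mathcal D$ of Lemma 2. With $O(\log(kd))$ replications per query, all answers are within $\eta$ of their means with probability at least $1-\alpha/2$. Suppose that this event occurs.

The affine functions that are within $\varepsilon+\eta$ of all answers for alternative $i$ form a polyhedron containing $f_i$. It is bounded, because Lemma 2 applied to $\pm g$ shows that only the zero affine function vanishes on $\mathcal D$. Let $V_i$ be a finite subset that is an $\eta$-net of this polyhedron in the supremum norm on $\Theta$.

Two elements of $V_i$ differ by at most $2(\varepsilon+\eta)$ on $\mathcal D$. By Lemma 2, the hypothesis of Lemma 3 holds. Use the policy of that lemma, and apply its guarantee to the net points nearest to $f_1,\dots,f_k$. Except with probability $2\sqrt{k\gamma}=\alpha/2$, the selected mean is within $\tau+2\varepsilon+2\eta<\delta$ of the best. ∎

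## EC.4. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** A measure $Q$ with a log-concave density satisfies $Q(tA+(1-t)B)\ge Q(A)^tQ(B)^{1-t}$ for convex sets $A,B$ and $t\in(0,1)$ (Prékopa 1973). Hence, if $u$ is concave, $S(z)=Q(u\ge z)$ is log-concave in $z$. Consequently, for $y\ge0$ and $S(z)>0$,
$$S\big(z'+y(z'-z)\big)\le S(z')\big(S(z')/S(z)\big)^y.$$

Put $\rho=\varphi(b)/\varphi(3b)\ge1$. Apply this inequality to $f-F$ under $P$ with $(z,z')=(3b,b)$. Apply it also to $f-g$ under $P(\cdot\mid A_j)$ with $(z,z')=(-b,b)$, noting that $A_j$ is convex. For $y\ge0$, we obtain
$$\varphi(b-2by)\le\varphi(b)\rho^y,\qquad P(f-g\ge b+2by\mid A_j)\le(n-1)^{-(1+y)}.\tag{3}$$

Let $h=g-F$. Fix $j\in\{1,\dots,J\}$, and put $y=\max\{0,-z_j\}/(2b)$. On at least half of $A_j$ we have $|f-g|<b$, and hence $f-F\ge z_j-b$. By (3),
$$P(A_j)\le2\varphi(z_j-b)\le2\varphi(b)\rho^{1+y}.$$

We also have $P(A_{j-1})\le2P(A_j)$. This is clear if $z_{j-1}=z_j$. Otherwise $z_{j-1}<\max h$, so by concavity $\{h=z_{j-1}\}$ lies in the boundary of a convex set and has probability zero. Then $P(A_{j-1})=P(h>z_{j-1})\le2^{-(j-1)}\le2P(A_j)$.

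Let $E=\{f-F\ge b,\ f-g'\ge b\}$ and $E_j=E\cap\{z_{j-1}\le h\le z_j\}$. If $z_j>0$, then $y=0$, and the hypothesis on $g'$ gives $P(E_j)\le P(A_{j-1})/n$. If $z_j\le0$, then $f-g\ge b-z_j=b+2by$ on $E_j$, and we apply (3) on $A_{j-1}$. In both cases, since $n-1\ge64J\rho$,
$$P(E_j)\le\frac{P(A_{j-1})}{(n-1)^{1+y}}\le4\varphi(b)\Big(\frac{\rho}{n-1}\Big)^{1+y}\le\frac{\varphi(b)}{16J}.$$
The rest of $E$ lies in $\{h>z_J\}$, which has probability at most $2^{-J}\le\varphi(b)/16$. Summing gives $P(E)\le\varphi(b)/8$. ∎

**Proof of Lemma 5.** Order the indices by decreasing $v_i$. The supremum is at most $\max_{l\ge0}S_l$, where $S_l=\sum_{i\le l}(q_i-2B_i)$. Since
$$\mathbb Ee^{(q_i-2B_i)/2}\le\exp\{q_i(e^{-1}-1/2)\}\le1,$$
the sequence $e^{S_l/2}$ is a nonnegative supermartingale. Hence $\Pr\{\max_lS_l\ge z\}\le e^{-z/2}$. Integrating over $z\ge0$ proves the claim. ∎

## EC.5. Proof of Theorem 2

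In Steps 1–4, we analyze the run in which each answer is clipped to lie within $\eta$ of its mean. This run agrees with the actual one except with probability $\beta$. Put $b=2\kappa=2\varepsilon+4\eta$.

*Step 1: Few batches refute a fit.* Identify an affine function with its values at the $d+1$ vertices of the initial simplex. After initialization, $V_i$ lies in a cube of side $2\kappa$.

The simplex has maximal volume, so the barycentric coordinates of every point of $\Theta$ lie in $[-1,1]$. A function within $\eta/(d+1)$ of $f_i$ at the vertices is therefore within $\eta$ of $f_i$ on $\Theta$, and within $\kappa$ of every answer. Thus $V_i$ always contains a cube of side $2\eta/(d+1)$.

A half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum 1960). A refutation removes such a half-space, so it multiplies the volume of $V_i$ by at most $1-1/e<e^{-1/3}$. Hence at most $K$ batches refute the fits of any one alternative, and the clipped run never stops early.

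*Step 2: Certified performance is rarely overstated.* For an envelope $G$ tested in Certification, let $O_G$ be the set where $G$ exceeds the mean of the alternative attaining it by more than $\varepsilon+3\eta$. A query in $O_G$ refutes a fit. If $P(O_G)>\beta/(T+1)$, the batch therefore passes with conditional probability at most $p$.

There are at most $kK+T+1\le\beta/p$ certification batches. Except with probability $\beta$, all $T+1$ returned envelopes thus have $P(O_{G_r})\le\beta/(T+1)$. It follows that
$$\Pr\{\mu_{\hat\imath(X)}(X)<F_T(X)-\varepsilon-3\eta\}\le2\beta.\tag{4}$$

*Step 3: Progress in one round.* Let $w_i$ be the probability that $i$ is the smallest maximizer of $f_1(X),\dots,f_k(X)$. Let $\varphi_{i,r}(z)=P(f_i-F_r\ge z)$. Call $i$ *active at time $r$* if
$$w_i\ge\beta/k\quad\text{and}\quad\varphi_{i,r}(3b)\ge\beta w_i.$$
Let $W_r$ be the sum of $w_i$ over these alternatives. Since $F_r$ is nondecreasing in $r$, both $\varphi_{i,r}$ and $W_r$ are nonincreasing.

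Condition on the history before round $r$. For each $i$ active at time $r-1$, define
$$q_i=\min\Big\{1,\frac{2w_i}{\beta\varphi_{i,r-1}(b)}\Big\},\qquad B_i=\mathbf 1\{U_i\le q_i\},\qquad R_i=\frac{\varphi_{i,r}(b)}{\varphi_{i,r-1}(b)}\le1.$$
The $B_i$ are conditionally independent with means $q_i$. We claim that, except with conditional probability $\beta$,
$$R_i\le1/8\quad\text{for every active }i\text{ with }B_i=1.\tag{5}$$

To prove this, we apply Lemma 4 with $f=f_i$ and $F=F_{r-1}$. We take $g$ to be the fit that passed step (a), and $g'$ to be the fit of $i$ in $G_r$. There are three conditions to check.

- *The budget.* Activity gives $\varphi_{i,r-1}(3b)\ge\beta^2/k\ge16\cdot2^{-J}$. If $B_i=1$, then
$$\frac{\varphi_{i,r-1}(b)}{\varphi_{i,r-1}(3b)}\le\min\Big\{\frac{\varphi_{i,r-1}(b)}{\beta w_i},\frac{k}{\beta^2}\Big\}\le\beta^{-2}\min\{2/U_i,k\}=\frac{n}{65J}.$$
- *The fit $g$.* A query at a point where $|f_i-g|\ge b$ refutes $g$. A fit with $P(|f_i-g|\ge b\mid A_j)>1/n$ for some $j$ thus passes its batch with probability at most $p$.
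- *The fit $g'$.* Every $g'\in V_i$ has $|f_i-g'|\le\kappa+\varepsilon+\eta<b$ at all points queried for $i$. Apply Lemma 1 to the sample from $A_j$ in step (b). Except with probability $p$, each of the half-spaces $\{\pm(f_i-g')\ge b\}$ has probability less than $1/(2n)$ given $A_j$. This holds simultaneously for all $g'$ remaining in $V_i$, so it covers whatever fit Certification later returns.

The exceptional probabilities sum to at most $k(K+2)(J+1)p\le\beta$. Since $F_r\ge\max\{F_{r-1},g'\}$, Lemma 4 gives (5).

Let $\mathcal I$ be the set of active alternatives with $q_i<1$, and put
$$Z=\int\sup_y\sum_{i\in\mathcal I}(q_i-2B_i)\mathbf 1\{f_i(x)\ge y\}\,P(dx).$$
Then $Z\ge0$, and its conditional expectation is at most $2$ by Lemma 5. Take $y=F_r(x)+b$ in the supremum. When (5) holds,
$$\frac2\beta\sum_{i\in\mathcal I}w_iR_i=\sum_{i\in\mathcal I}q_i\varphi_{i,r}(b)\le2\sum_{i\in\mathcal I}B_i\varphi_{i,r}(b)+Z\le\frac14\sum_{i\in\mathcal I}B_i\varphi_{i,r-1}(b)+Z.$$
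The right side is nonnegative and has conditional expectation at most $(2\beta)^{-1}\sum_{i\in\mathcal I}w_i+2$.

An active alternative with $q_i=1$ has $R_i\le1/8$ directly from (5). When (5) fails, we use $\sum_iw_iR_i\le1$. Altogether, conditionally on the history,
$$\mathbb E\sum_{i\text{ active}}w_iR_i\le W_{r-1}/4+2\beta.\tag{6}$$

*Step 4: Validity.* Let $H_r$ be the total weight of the alternatives that are active at time $r-1$ and have $R_i\le1/2$ in round $r$. Then $H_r\ge W_{r-1}-2\sum_{i\text{ active}}w_iR_i$. By (6) and the monotonicity of $W_r$,
$$\mathbb EH_r\ge\tfrac12\mathbb EW_T-4\beta.$$

An alternative is no longer active once $\varphi_{i,r}(b)$ has been halved $J$ times. Hence $\sum_rH_r\le J$, and so $\mathbb EW_T\le2J/T+8\beta\le10\beta$. Inactive alternatives have $w_i<\beta/k$ or $\varphi_{i,T}(3b)<\beta w_i$. Therefore
$$\Pr\Big\{\max_if_i(X)\ge F_T(X)+3b\Big\}\le\mathbb E\sum_i\min\{w_i,\varphi_{i,T}(3b)\}\le\mathbb EW_T+2\beta\le12\beta.\tag{7}$$

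Outside the events in (4) and (7),
$$\max_i\mu_i(X)-\mu_{\hat\imath(X)}(X)<3b+2\varepsilon+3\eta=8\varepsilon+15\eta=\delta.$$
Including the probability that clipping changes an answer, the total error probability is at most $2\beta+12\beta+\beta=\alpha$.

*Step 5: Sample size.* The early stopping rule makes the following counts valid for the actual run as well. Let $\Lambda=\log(2kd/\alpha)$, and let constants depend only on $\varepsilon/\delta$. Then $J$, $\log(1/p)$ and $\log n$ are $O(\Lambda)$, while $K=O(d\Lambda)$ and $T=O(\Lambda/\alpha)$.

For one alternative in one round, step (a) has at most $K+1$ batches. Steps (a) and (b) thus make $O(nd\Lambda^3)$ queries. Since $\mathbb E\min\{2/U_i,k\}\le2+2\log k$, we have $\mathbb En=O(\Lambda^2/\alpha^2)$. Summing over alternatives and rounds gives $O(kd\Lambda^6/\alpha^3)$ expected queries. This dominates the $k(d+1)$ initial queries and the $O((kK+T)\Lambda^2/\alpha^2)$ certification queries.

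Finally, $n\le65Jk/\beta^2$, so the number of queries is always bounded by a polynomial in $k$, $d$ and $1/\alpha$. By a union bound, $O((1+\sigma^2/\delta^2)\Lambda)$ replications per query give the accuracy required in Setup. ∎

## EC.6. Proof of Proposition 2

By Hoeffding's inequality, two independent uniform corners $x,x'$ satisfy $|\langle x,x'\rangle|>d\varepsilon/\delta$ with probability at most $2k^{-2}$. Hence there are corners $x_1,\dots,x_k$ whose pairwise inner products are at most $d\varepsilon/\delta$ in absolute value. Let $P$ be uniform on $\Theta=\{x_1,\dots,x_k\}$.

Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,k\}$, and set $\mu_i(x)=\delta\mathbf 1\{x=x_{j_i}\}$. Assumption 1 holds with $f_i(x)=\delta\langle x_{j_i},x\rangle/d$. We may assume that there is no noise, since a procedure can generate its own.

Consider a valid procedure with sample size $N$. After it stops, take one more sample at each $x_j$, from alternative $\hat\imath(x_j)$. Let $N_i$ be the total number of samples of alternative $i$, and say that $i$ is *found* if it is sampled at $x_{j_i}$.

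Until $i$ is found, $j_i$ is conditionally uniform over the points not yet tried for $i$. Each of its first $k/2$ samples therefore finds it with conditional probability at most $2/k$. Thus
$$\Pr\{i\text{ is found}\}\le\frac{2\mathbb EN_i}{k}+\Pr\{N_i>k/2\}\le\frac{4\mathbb EN_i}{k}.$$

The selection at $x_j$ is correct only if no alternative has $j_i=j$, or some alternative is found at $x_j$. Averaging over $j$ gives
$$1-\alpha\le(1-1/k)^k+4(N+k)/k^2.$$
Since $(1-1/k)^k\le1/e$ and $\alpha\le1/2$, we obtain $N\ge k^2/32-k$. ∎
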